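# Optimal Rates for Nonlinear Jacobi Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study convex programs and monotone variational inequalities over a Cartesian product of $m$ compact convex sets, of radius $R$. We count rounds in which every block may solve its own nonlinear subproblem exactly while the others are frozen. The problem is described by a coupling constant $\delta$, essentially the spectral norm of the off-diagonal blocks of the Jacobian; the diagonal blocks may be arbitrarily large. For deterministic methods and unrestricted block dimensions, the optimal worst-case error after $N$ rounds is shown to be of order $\delta R^2\log m/N^2$ for convex programs and $\delta R^2\log m/N$ for variational inequalities. The logarithm is absent for affine maps. It also sets the threshold for global convergence of the diagonalization algorithm with strongly monotone blocks. Finally, the classical local convergence condition for that algorithm may hold at every feasible point and still permit only sublinear progress for polynomially many rounds in $m$, even for randomized methods.

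**Key Words.** Partial linearization, nonlinear Jacobi method, Cartesian product sets, variational inequalities, oracle complexity.

## 1. Introduction

This paper determines how fast a problem over a Cartesian product can be solved by decomposition. Let $\mathbf X=\mathbf X_1\times\cdots\times\mathbf X_m$, $m\ge2$, where the $\mathbf X_i$ are nonempty compact convex subsets of Euclidean spaces. Let $g(x)=\sum_i g_i(x_i)$, with each $g_i$ convex and continuous on $\mathbf X_i$. We consider

$$\text{(P)}\qquad \min_{x\in\mathbf X}\ T(x)=g(x)+h(x),$$

where $h$ is convex and continuously differentiable. More generally, for a continuous map $F$, we consider

$$\text{(VI)}\qquad \text{find }x^*\in\mathbf X\text{ with }\ \langle F(x^*),x-x^*\rangle+g(x)-g(x^*)\ge0,\quad\forall\,x\in\mathbf X.$$

Problem (P) is the case $F=\nabla h$. For monotone $F$, the error in (VI) is measured by

$$\operatorname{gap}(x)=\max_{z\in\mathbf X}\{\langle F(z),x-z\rangle+g(x)-g(z)\}.$$

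The partial linearization methods of Patriksson (Ref. 1) keep a chosen nonlinear part of the objective and linearize the remainder. That paper points to separable choices over product sets as an important application, and asks for a study of convergence rates. The separable choice which keeps all the nonlinearity within each block is the nonlinear Jacobi, or diagonalization, model. At $y\in\mathbf X$, it replaces $F$ by the map $F^y$ with

$$F^y_i(x)=F_i(x_i,y_{-i}),\qquad i=1,\dots,m.$$

In one *round*, a method names a point $y\in\mathbf X$ and receives the entire map $F^y$. For (P), it also receives the functions $h(\cdot,y_{-i})$. The method knows $g$ and $\mathbf X$, and all other computation is free.

One would like the number of rounds to depend only on the interaction between blocks. We say that $F$ has *coupling constant* $\delta>0$ if, for every $S\subset\{1,\dots,m\}$,

$$\|F_S(x)-F_S(x')\|\le\delta\|x-x'\|\quad\text{whenever }x,x'\in\mathbf X,\ x_S=x'_S.\tag{1}$$

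Suppose that $F$ is continuously differentiable and $\mathbf X$ has interior points. Let $J_0(x)$ be the Jacobian with its diagonal blocks deleted. The least $\delta$ then satisfies

$$\delta\le\sup_{x\in\mathbf X}\|J_0(x)\|\le2\delta.$$

[The first inequality follows by integration. For the second, keep the blocks $(i,j)$ separated by a uniformly random $S$. The resulting matrix has norm at most $\delta$ and mean $J_0(x)/2$.]

Let $R=\max_{x\in\mathbf X}\|x-x^{(0)}\|$, where $x^{(0)}\in\mathbf X$ is the starting point. Our main result is that the optimal worst-case number of rounds for a small error $\varepsilon$ has the following order.

| Problem | Error | Rounds |
|---|---|---|
| (P) | $T(x)-T(x^*)$ | $\sqrt{\delta R^2\log m/\varepsilon}$ |
| (VI), $F$ monotone | $\operatorname{gap}(x)$ | $\delta R^2\log m/\varepsilon$ |
| (P), $h$ $\mu$-strongly convex | $\Vert x-x^*\Vert$ | $\sqrt{\delta\log m/\mu}\,\log(R/\varepsilon)$ |
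| (VI), $F$ $\mu$-strongly monotone | $\Vert x-x^*\Vert$ | $(\delta\log m/\mu)\log(R/\varepsilon)$ |

The last two lines assume $\mu\le\delta\log m$. The upper bounds hold in all dimensions. The lower bounds hold for every $m\ge2$; they concern deterministic methods, and use blocks whose dimension grows with the number of rounds. [Randomized methods are treated in Theorem 4.2.]

The classical spectral conditions for the Jacobi algorithm, due to Pang and Chan (Ref. 2) and Florian and Spiess (Ref. 3), are imposed at the solution and give local convergence. Global results follow one of two routes. Dafermos (Ref. 4) assumes a bound on the derivative of the model with respect to $y$, whose block rows are evaluated at different points. Alternatively, one uses block-to-block Lipschitz constants, as in Bertsekas and Tsitsiklis (Ref. 5).

The closest recent work is that of Luo, Rodomanov and Stich (Ref. 6). They give a decoupled method for saddle problems and multi-block variational inequalities, with a communication cost governed by block-to-block constants. The matrix of such constants ignores cancellation. Its norm can exceed $\delta$ by a factor of order $\sqrt m$, as a normalized Hadamard matrix shows. Applying (1) to one block at a time also loses $\sqrt m$. We reduce this loss to $\log m$, and prove that it cannot be reduced further.

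Several tools are borrowed. Theorem 2.1 is a nonlinear form of the Rademacher–Menshov halving argument, used for triangular truncation by Kwapień and Pełczyński (Ref. 7). The outer iterations are the hybrid proximal schemes of Solodov and Svaiter (Ref. 8) and Monteiro and Svaiter (Ref. 9). The lower bounds use the standard chains and hidden rotations of Refs. 10–13. These chains are fully visible to a block that can inspect its whole subproblem. The new ingredient is a weakly coupled perturbation which conceals them, suggested by the logarithmic map of Kalton and Peck (Ref. 14).

## 2. The Decomposition Algorithms

Put $K=\lceil\log_2m\rceil$ and $\Lambda=\delta K$. We begin with the error of the Jacobi model.

**Theorem 2.1** If $F$ satisfies (1), then

$$\|F(x)-F^y(x)\|\le\Lambda\|x-y\|,\qquad\forall\,x,y\in\mathbf X.\tag{2}$$

**Proof** Repeated halving gives partitions $\mathcal P_0,\dots,\mathcal P_K$ of $\{1,\dots,m\}$. The first has one member, the last consists of singletons, and at each step every member is either kept or split in two.

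For an index set $S$, let $x^S\in\mathbf X$ agree with $x$ on $S$ and with $y$ elsewhere. Define the vector $\Phi^j$ by

$$\Phi^j_S=F_S(x^S),\qquad S\in\mathcal P_j.$$

Then $\Phi^0=F(x)$ and $\Phi^K=F^y(x)$.

Suppose that $S\cup S'\in\mathcal P_{j-1}$ is split into $S$ and $S'$. The points $x^{S\cup S'}$ and $x^S$ differ only on $S'$, so (1) gives

$$\|\Phi^{j-1}_S-\Phi^j_S\|\le\delta\|(x-y)_{S'}\|.$$

The same holds with $S$ and $S'$ exchanged. Members which are kept contribute nothing. Summing squares over $\mathcal P_j$, we obtain $\|\Phi^{j-1}-\Phi^j\|\le\delta\|x-y\|$. Summation over $j$ yields (2). □

Given $y\in\mathbf X$ and $\lambda\ge0$, the subproblem is to find $x\in\mathbf X$ such that

$$\text{(J-SUB)}\qquad\langle F^y(x)+\lambda(x-y),z-x\rangle+g(z)-g(x)\ge0,\quad\forall\,z\in\mathbf X.$$

It separates into $m$ independent problems, and has a solution by compactness. In this section we take $\lambda=\Lambda$. A second round, at $x$, supplies $F(x)=F^x(x)$, and hence the vector

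$$v=F(x)-F^y(x)-\Lambda(x-y).$$

By (J-SUB),

$$\langle v,x-z\rangle\ge\langle F(x),x-z\rangle+g(x)-g(z),\qquad\forall\,z\in\mathbf X.\tag{3}$$

By (2), $\|v+\Lambda(x-y)\|\le\Lambda\|x-y\|$. Squaring gives

$$\|v\|^2\le2\Lambda\langle v,y-x\rangle.\tag{4}$$

Below, $x^{(l)}$ and $v^{(l)}$ denote the vectors obtained in this way from $y^{(l)}$. We write $\Pi$ for the projection onto $\mathbf X$, which also separates.

The algorithm for (P) starts with $z^{(0)}=x^{(0)}$ and sets, for $l\ge1$,

$$y^{(l)}=\frac{(l-1)x^{(l-1)}+2z^{(l-1)}}{l+1},\qquad z^{(l)}=\Pi\Big(z^{(l-1)}-\frac{l}{2\Lambda}v^{(l)}\Big).$$

**Theorem 2.2** Let $\nabla h$ satisfy (1), and let $x^*$ solve (P). After $2N$ rounds,

$$T(x^{(N)})-T(x^*)\le\frac{2\Lambda\|x^{(0)}-x^*\|^2}{N(N+1)}.$$

If $h$ is $\mu$-strongly convex and $N\ge4\sqrt{\Lambda/\mu}$, then $\|x^{(N)}-x^*\|\le\frac12\|x^{(0)}-x^*\|$.

**Proof** Put $a_l=l/(2\Lambda)$, $A_l=l(l+1)/(4\Lambda)$ and $\Delta_l=T(x^{(l)})-T(x^*)$. Then

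$$A_l=A_{l-1}+a_l,\qquad \Lambda a_l^2\le A_l,\qquad A_ly^{(l)}=A_{l-1}x^{(l-1)}+a_lz^{(l-1)}.$$

By (3) and convexity, $T(x^{(l)})-T(z)\le\langle v^{(l)},x^{(l)}-z\rangle$ on $\mathbf X$. Apply this at $x^{(l-1)}$ and $x^*$, with weights $A_{l-1}$ and $a_l$. Using (4) and the nonexpansiveness of $\Pi$, we get

$$\begin{aligned}A_l\Delta_l-A_{l-1}\Delta_{l-1}&\le a_l\langle v^{(l)},z^{(l-1)}-x^*\rangle-A_l\langle v^{(l)},y^{(l)}-x^{(l)}\rangle\\&\le a_l\langle v^{(l)},z^{(l-1)}-x^*\rangle-\tfrac12a_l^2\|v^{(l)}\|^2\\&\le\tfrac12\|z^{(l-1)}-x^*\|^2-\tfrac12\|z^{(l)}-x^*\|^2.\end{aligned}$$

Summation proves the first claim. The second follows from $\frac\mu2\|x^{(N)}-x^*\|^2\le\Delta_N$. □

The algorithm for (VI) starts with $y^{(1)}=x^{(0)}$ and sets $y^{(l+1)}=\Pi(y^{(l)}-v^{(l)}/\Lambda)$. Its output $\bar x$ is the mean of $x^{(1)},\dots,x^{(N)}$.

**Theorem 2.3** Let $F$ be monotone and satisfy (1). After $2N$ rounds,

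$$\operatorname{gap}(\bar x)\le\frac{\Lambda R^2}{2N}.$$

If $F$ is $\mu$-strongly monotone and $N\ge2\Lambda/\mu$, then $\|\bar x-x^*\|\le\frac12\|x^{(0)}-x^*\|$.

**Proof** For $z\in\mathbf X$, nonexpansiveness and (4) give

$$\|y^{(l+1)}-z\|^2\le\|y^{(l)}-z\|^2-\frac2\Lambda\langle v^{(l)},x^{(l)}-z\rangle.$$

Hence

$$\sum_{l=1}^N\langle v^{(l)},x^{(l)}-z\rangle\le\frac\Lambda2\|x^{(0)}-z\|^2.$$

By (3) and monotonicity, term $l$ is at least $\langle F(z),x^{(l)}-z\rangle+g(x^{(l)})-g(z)$. For $z=x^*$ and strongly monotone $F$, it is at least $\mu\|x^{(l)}-x^*\|^2$. Jensen's inequality gives both claims. □

Restarting after each halving of the distance yields the remaining upper bounds of the table.

## 3. Interpretations and Some Instances

For (P), the subproblem (J-SUB) is the partial linearization subproblem of Ref. 1 with

$$f(x,y)=\sum_ih(x_i,y_{-i})+\frac\lambda2\|x-y\|^2.$$

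Theorem 2.1 therefore gives a rate for the original line search method as well. Integrating (2) shows that the Jacobi model of $h$, normalized to agree with $h$ at $y$, errs by at most $\frac\Lambda2\|x-y\|^2$. With $\lambda=\Lambda$ and an exact line search, it follows that

$$T(x^{(l+1)})\le\min_{z\in\mathbf X}\{T(z)+\Lambda\|z-x^{(l)}\|^2\}.$$

Take $z=x^{(l)}+\frac2{l+2}(x^*-x^{(l)})$. Induction then bounds the error after $l\ge1$ iterations by $4\Lambda(\operatorname{diam}\mathbf X)^2/(l+2)$.

For affine $F$, the model error is $J_0(x-y)$, so $\Lambda$ may be replaced by $\|J_0\|$ throughout. Any need for the logarithm must therefore come from nonlinearity.

### 3.1. The Diagonalization Algorithm

This algorithm solves (J-SUB) with $\lambda=0$ and takes the solution as the next point. We locate its convergence threshold within a factor which tends to $1/\ln2$ as $m$ grows.

**Theorem 3.1** Let $F$ satisfy (1), and let each $F_i(\cdot,y_{-i})$ be $\mu$-strongly monotone. If $\delta<\mu/K$, the diagonalization algorithm converges from every feasible point, with ratio $\delta K/\mu$. For each $m\ge5$, there is a $\mu$-strongly convex program with $\delta=\mu/\ln(m/4)$ on which it cycles.

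**Proof** Let $x$ be the successor of $y$. Add (J-SUB) at $z=x^*$ to (VI) at $x$. Together with (2), this gives

$$\begin{aligned}\mu\|x-x^*\|^2&\le\langle F^y(x)-F^y(x^*),x-x^*\rangle\\&\le\langle F(x^*)-F^y(x^*),x-x^*\rangle\le\Lambda\|y-x^*\|\,\|x-x^*\|.\end{aligned}$$

For the example, take $\mu=1$, $g=0$, $\mathbf X=[-1,1]^m$ and $e=(1,\dots,1)$. Let $\omega(\rho)$ equal $1$ for $\rho\le2$, equal $0$ for $\rho\ge\sqrt m$, and be affine in $\ln\rho$ in between. Consider the gradient map

$$F(x)=2x-\omega(\|x-e\|)(x-e)-\omega(\|x+e\|)(x+e).$$

At most one of the last two terms is nonzero at any point. Away from four spheres, the Jacobian is $(2-\omega)I+\tau ww^{\mathrm T}$, where $\|w\|=1$ and $0\le\tau\le2/\ln(m/4)$. Thus $F$ is $1$-strongly monotone. Since $\|w_S\|\,\|w_{S^c}\|\le\frac12$, it satisfies (1) with $\delta=1/\ln(m/4)$.

Finally, $F_i^e(x)=x_i+1$ and $F_i^{-e}(x)=x_i-1$. The algorithm alternates between $e$ and $-e$, whereas $x^*=0$. □

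### 3.2. Sequential Models

Estimate (2) also holds for the Gauss–Seidel model $F_i(x_1,\dots,x_i,y_{i+1},\dots,y_m)$. In the proof, use intervals, and let $x^S$ agree with $x$ up to the index $\max S$ and with $y$ afterwards. At a split, only the left half changes, and it obeys the same bound.

Suppose that $\nabla h$ is $L$-Lipschitz, so that we may take $\delta=L$. Replacing $x_i$ by $y_i$ in component $i$ then costs a further $L\|x-y\|$.

Consider one sweep, from $y$ to $x$, of the cyclic block proximal gradient method with step $1/L$. It decreases $T$ by at least $\frac L2\|x-y\|^2$. By the preceding estimate, (3) holds for some $v$ with $\|v\|\le L(K+2)\|x-y\|$. The errors after successive sweeps thus satisfy

$$\Delta_l-\Delta_{l+1}\ge\frac{\Delta_{l+1}^2}{2L(K+2)^2(\operatorname{diam}\mathbf X)^2},\qquad \Delta_1\le L(K+2)(\operatorname{diam}\mathbf X)^2.$$

Hence $\Delta_l=O(L(\operatorname{diam}\mathbf X)^2\log^2m/l)$. Sun and Hong (Ref. 15) obtained such a logarithmic dependence for quadratic $h$. The general bound of Beck and Tetruashvili (Ref. 16) is linear in $m$.

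## 4. Lower Bounds

In this section $g=0$ and $x^{(0)}=0$. The letter $C$ denotes absolute constants.

Call $z=(z_1,\dots,z_m)\in(\mathbb R^2)^m$ *uniform* if its blocks are equal. Let $\zeta^{[i]}$ have block $i$ equal to $\zeta\in\mathbb R^2$ and all other blocks zero. A $2\times2$ matrix acts on $z$ block by block. We use

$$M_1=\frac12\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\qquad M_2=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.$$

The following map acts as $M$ when all blocks move together. To a block moving alone, it appears to be a multiple of the identity.

**Lemma 4.1** For $m\ge2$ and $M\in\{M_1,M_2\}$, there are $c\in[1,C]$ and a $C$-Lipschitz map $G$ on $(\mathbb R^2)^m$ with the following properties.

(a) $G-M$ is monotone and vanishes at uniform points. If $M=M_1$, it is the gradient of a convex function $\varphi\ge0$ which vanishes at uniform points.

(b) $G_i(\zeta^{[i]})=c\zeta$ for all $i$ and $\zeta$.

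(c) For all $z,z'$, there is a block diagonal matrix $B$ with

$$\|G(z)-G(z')-B(z-z')\|\le\frac C{\ln m}\|z-z'\|.$$

**Proof** Fix a smooth $\eta:\mathbb R\to[0,1]$ which equals $0$ on $(-\infty,-\frac12]$ and $1$ on $[-\frac14,\infty)$. For $m\ge4$ and $w\ne0$, put

$$\ell_i=\ln\frac{\|w_i\|^2}{\|w\|^2},\qquad\theta_i=\eta\Big(\frac{\ell_i}{\ln m}\Big),\qquad\chi(w)=\frac12\sum_i\theta_i\|w_i\|^2,$$

with $\theta_i=0$ if $w_i=0$, and $\chi(0)=0$. For $m\le3$, take $\theta_i\equiv1$; the estimates on $\chi$ below are then immediate.

The function $\chi$ is smooth away from $0$ and homogeneous of degree two. If $\theta_i>0$, then $\|w_i\|^2>\|w\|^2/\sqrt m$. This occurs for at most $\sqrt m$ indices, so

$$\Big(\frac1m\sum_i\theta_i^2\Big)^{1/2}\le Cm^{-1/4}.\tag{5}$$

Let primes denote derivatives in a direction $d$, and put $\xi_i=\|d_i\|+\|w_i\|\,\|d\|/\|w\|$. Then $\sum_i\xi_i^2\le4\|d\|^2$, and for $w_i\ne0$,

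$$\|w_i\|\,|\ell_i'|\le2\xi_i,\qquad\|w_i\|^2|\ell_i''|\le2\xi_i^2.$$

Each derivative of $\theta_i$ carries a factor $1/\ln m$. Therefore

$$\Big|\chi''-\sum_i\theta_i\|d_i\|^2\Big|=\Big|\sum_i\Big(2\theta_i'\langle w_i,d_i\rangle+\tfrac12\theta_i''\|w_i\|^2\Big)\Big|\le\sigma\|d\|^2,$$

where $\sigma=C/\ln m$. Integration along a segment gives

$$\nabla\chi(w)-\nabla\chi(w')=(\Theta+E)(w-w'),\qquad\|E\|\le\sigma.\tag{6}$$

Here $\Theta$ multiplies block $i$ by an average of $\theta_i$. These averages lie in $[0,1]$ and still satisfy (5).

Let $P$ be the orthogonal projector which subtracts the mean of the blocks from each block. The norm of $\Theta(I-P)$ is the left side of (5), so

$$\|P\Theta P-\Theta\|\le Cm^{-1/4}\le C/\ln m.\tag{7}$$

For $w=P\zeta^{[i]}\neq0$, we have $\|w_i\|^2/\|w\|^2=1-1/m$. This is at least $m^{-1/4}$ when $m\ge4$, so $\theta_i=1$. By symmetry and homogeneity,

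$$\chi(P\zeta^{[i]})=\tfrac\kappa2\|\zeta\|^2,$$

with $\kappa\in[\frac14,1]$ independent of $i$ and $\zeta$. Hence the map $\Psi(z)=\kappa^{-1}P\nabla\chi(Pz)$ satisfies $\Psi_i(\zeta^{[i]})=\zeta$, and it vanishes at uniform points. Define

$$G(z)=Mz+\Psi((I-M)z)+8\sigma Pz.$$

Property (b) holds with $c=1+8\sigma(1-1/m)$. For $d=z-z'$, equation (6) gives

$$G(z)-G(z')=Md+\kappa^{-1}P(\Theta+E)P(I-M)d+8\sigma Pd.$$

This proves the Lipschitz bound. By (7), it also proves (c), with $B=M+\kappa^{-1}\Theta(I-M)$.

The matrix $I-M$ is monotone, has norm at most $\sqrt2$, and commutes with $P$ and $\Theta$. Consequently,

$$\langle G(z)-G(z')-Md,d\rangle\ge(8-4\sqrt2)\sigma\|Pd\|^2\ge0.$$

If $M=M_1$, then $I-M$ is an orthogonal projector. Since $\nabla_i\chi(w)$ is parallel to $w_i$, the map $G-M$ is the gradient of

$$\varphi(z)=\kappa^{-1}\chi(P(I-M)z)+4\sigma\|Pz\|^2.$$

This proves (a). □

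We next join copies of $G$ into a chain. Let each $\mathbf X_i$ be the unit ball of $\mathbb R^q$, so that $R^2=m$. For $n\ge3$, choose orthonormal vectors $u_{i1},\dots,u_{in}$ in block $i$, and put

$$s_{ik}=\langle u_{ik},x_i\rangle,\qquad U_kx=\big((s_{ik},s_{i,k+1})\big)_{i=1}^m.$$

For parameters $\nu\ge0$ and $\beta$, define

$$F(x)=\widetilde F(x)+\sum_{k=1}^{n-1}U_k^{\mathrm T}\big[G(U_kx)-cU_kx\big],\tag{8}$$

$$\widetilde F_i(x)=(2c+\nu)x_i-(c's_{i1}+\beta)u_{i1}.$$

Here $c'=0$ if $M=M_1$, and $c'=c$ if $M=M_2$.

The matrix $2I-\sum_kU_k^{\mathrm T}U_k$ has eigenvalue $1$ on $u_{i1}$ and $u_{in}$, eigenvalue $0$ on the other $u_{ik}$, and eigenvalue $2$ on their orthogonal complement. Thus $F$ is monotone with modulus $\nu$, and $(C+\nu)$-Lipschitz. Since $\sum_k\|U_kx\|^2\le2\|x\|^2$, property (c) gives the coupling constant $C_0/\ln m$, with $C_0$ absolute.

If $M=M_1$, then $F$ is a gradient. For $\nu=0$, its potential is

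$$h(x)=\sum_ip(s_{i1},\dots,s_{in})+\sum_k\varphi(U_kx)+c\|x^\perp\|^2,\tag{9}$$

where $x^\perp$ is the component orthogonal to all the $u_{ik}$, and

$$p(s)=\frac c2(s_1^2+s_n^2)+\frac14\sum_{k<n}(s_k-s_{k+1})^2-\beta s_1.$$

For $s\in\mathbb R^n$, we write $x[s]$ for the point with blocks $\sum_ks_ku_{ik}$. Every $U_kx[s]$ is uniform.

**Theorem 4.1** Let $m\ge2$, $N\ge1$ and $\delta,R,\mu>0$. In each case below, there is a product $\mathbf X$ of $m$ Euclidean balls, of radius $R$, with the following property. For every deterministic method using $N$ rounds, some problem of the stated type with coupling constant $\delta$ makes its output $\hat x$ satisfy the stated bound.

(i) Convex program: $\ T(\hat x)-T(x^*)\ge\delta R^2\ln m/(CN^2)$.

(ii) Monotone (VI): $\ \operatorname{gap}(\hat x)\ge\delta R^2\ln m/(CN)$.

(iii) $\mu$-strongly convex program: $\ \|\hat x-x^*\|\ge\frac R2\exp\big(-CN\sqrt{\mu/(\delta\ln m)}\big)$.

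(iv) $\mu$-strongly monotone (VI): $\ \|\hat x-x^*\|\ge\frac R2\exp\big(-CN\mu/(\delta\ln m)\big)$.

**Proof** Replacing $F(x)$ by $rF(x/r)$ on $r\mathbf X$ preserves $\delta$ and $\mu$, so we may assume $R^2=m$. We use (8), with $q=n+N+1$, and multiply it at the end by $\delta\ln m/C_0$.

Suppose that a query $y$ has $s_{jk}(y)=0$ for all $j$ and all $k\ge t$. For $k\ge t$ and every $x_i$, the point $U_k(x_i,y_{-i})$ has the form $\zeta^{[i]}$. By (b), term $k$ of (8) contributes nothing to $F^y_i$. In the gradient case, its potential vanishes at such points too. The whole answer therefore depends only on the vectors $u_{jk}$ with $k\le t$.

After query $t$, choose $u_{it}$ orthogonal to the earlier $u_{ik}$ and to block $i$ of all queries so far. After the output, choose the remaining vectors orthogonal also to $\hat x_i$. All the answers agree with the resulting map, and

$$s_{ik}(\hat x)=0\qquad\text{for all }i\text{ and all }k>N.\tag{10}$$

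(i) Take $M=M_1$, $\nu=0$, $n=2N+1$ and $\beta=c/\sqrt n$. If $s_{N+1}=0$, the Cauchy–Schwarz inequality gives

$$p(s)\ge\Big(\frac c2+\frac1{4N}\Big)s_1^2-\beta s_1\ge-\frac{\beta^2}{2c+1/N}.$$

Let $\bar s$ decrease linearly from $\bar s_1=\beta/(c+\frac1{4N})$ to $\bar s_n=0$. Then $|\bar s_k|\le n^{-1/2}$, so $x[\bar s]$ is feasible, and $p(\bar s)=-\beta^2/(2c+\frac1{2N})$. Since $c\ge1$ and $n\le3N$,

$$p(s)-p(\bar s)\ge\frac1{48N^2}\qquad\text{whenever }s_{N+1}=0.\tag{11}$$

By (9), (10) and (a), we obtain $h(\hat x)-h(x[\bar s])\ge m/(48N^2)$.

(ii) Take $M=M_2$, $\nu=0$, $n=2N+1$ and $\beta=(2N)^{-1/2}$. The point $z=x[(\beta,\dots,\beta,0)]$ is feasible. Substitution in (8) gives

$$F_i(z)=-\beta(u_{i,2N}+u_{i,2N+1}).$$

By (10), $\operatorname{gap}(\hat x)\ge\langle F(z),\hat x-z\rangle=m/(2N)$.

(iii), (iv) Take $\nu=C_0\mu/(\delta\ln m)$. Define $\alpha>0$ by $\cosh\alpha=1+\nu$ for $M=M_1$, and by $2\sinh\alpha=\nu$ for $M=M_2$. Then $\alpha\le\sqrt{2\nu}$ and $\alpha\le\nu/2$, respectively.

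Let $z=x[s]$, where $s_k=(1-e^{-2\alpha})^{1/2}e^{-\alpha(k-1)}$. This point is feasible. For $1<k<n$, the component of $F_i(z)$ along $u_{ik}$ is, respectively,

$$(1+\nu)s_k-\tfrac12(s_{k-1}+s_{k+1})\qquad\text{or}\qquad\nu s_k+s_{k+1}-s_{k-1}.$$

It vanishes by the choice of $\alpha$. Choose $\beta$ so that the first component vanishes too. The last component tends to zero as $n\to\infty$, and hence so does

$$\|z-x^*\|\le\|F(z)\|/\nu.$$

By (10), $\|\hat x-z\|^2\ge m(e^{-2\alpha N}-e^{-2\alpha n})$. For $n$ large enough, independently of the method, we get $\|\hat x-x^*\|\ge\frac R2e^{-\alpha N}$. □

The maps in (i) and (ii) have Lipschitz constants $O(\delta\log m)$. On these problems, solving every block exactly gives no better order of convergence than ordinary first-order methods.

We turn to the classical scale-free condition. With $D(x)$ the block diagonal part of $\nabla^2h(x)$, it reads

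$$\big\|D(x)^{-1/2}\big(\nabla^2h(x)-D(x)\big)D(x)^{-1/2}\big\|\le\gamma.\tag{12}$$

For quadratic $h$ and $\gamma<1$, each diagonalization step contracts the distance to the solution by $\gamma$ in the $D$-norm, whatever $m$ is. The next theorem shows that no method has such a guarantee for general convex $h$.

**Theorem 4.2** Let $0<\gamma\le1$ and $1\le N\le m^{\gamma/18}/15$. Let $\mathbf X$ be a product of $m$ unit balls of sufficiently large dimension. For every randomized method using $N$ rounds, there is a $C^2$ function $h$ with positive definite Hessian such that (12) holds everywhere, $\nabla h$ has coupling constant $8/\ln m$, and

$$\mathbb E\,h(\hat x)-h(x^*)\ge\frac m{100N^2}\ge\frac{h(0)-h(x^*)}{25N}.$$

**Proof** Let $\omega=1$ on $[0,2]$, and continue it by

$$\rho\,\omega'(\rho)=-\min\{\rho-2,1\}\,\min\{\gamma\omega(\rho)/2,\ 4/\ln m\}.$$

This function is positive, nonincreasing and continuously differentiable. The second minimum must equal $\gamma\omega/2$ from $\rho=3m^{1/4}$ onwards, since otherwise $\omega$ would decrease by $1$ on $[3,3m^{1/4}]$. Hence

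$$\omega(\rho)\le(3m^{1/4}/\rho)^{\gamma/2},\qquad\rho>0.\tag{13}$$

Use (8) and (9) with $M=M_1$, $c=1$, $\nu=0$, $n=2N+1$ and $\beta=n^{-1/2}$. In place of the map of Lemma 4.1, take

$$G=M+\nabla\varphi,\qquad\varphi(z)=\int_0^{\|(I-M)z\|}\rho\,\omega(\rho)\,d\rho.$$

Then $G(z)=z$ for $\|z\|\le2$. Moreover,

$$\nabla^2\varphi=\omega(I-M)-\tau ww^{\mathrm T},\qquad 0\le\tau\le\min\{\gamma\omega/2,\ 4/\ln m\},$$

where $w$ is a unit vector in the range of $I-M$. It follows that $\nabla^2h=B-E$, with $B$ block diagonal and positive definite, $0\preceq E\preceq\frac\gamma2B$, and $\|E\|\le8/\ln m$. This gives the coupling constant. Both $\nabla^2h$ and $D$ lie between $(1-\frac\gamma2)B$ and $B$, which gives (12).

Let $\bar s$ be as in (11). Since $\|U_kx[\bar s]\|^2\le2m/n$, inequality (13) and the bound on $N$ yield

$$\sum_k\varphi(U_kx[\bar s])\le2m\Big(\frac{9n}{2\sqrt m}\Big)^{\gamma/4}\le4mN^{1/4}m^{-\gamma/8}\le\frac m{96N^2}.$$

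By (9) and (11), a feasible point with all $s_{i,N+1}=0$ has error at least $m/(96N^2)$. By the uniform continuity of $p$ on the unit ball, there is $\epsilon_0\in(0,1]$, independent of $q$, such that the error is at least $m/(98N^2)$ whenever $\sum_is_{i,N+1}^2\le\epsilon_0$.

Now draw the frames $(u_{ik})_k$ uniformly and independently. Run the method against truncated answers, which in round $t$ omit the terms $k\ge t$ of (8) and their potentials. Let $y^{(1)},\dots,y^{(N)}$ be its queries and $y^{(N+1)}$ its output.

The point $y^{(t)}$ depends only on the method's random choices and on the $u_{ik}$ with $k<t$. Given these, each later $u_{ik}$ is uniform on the unit sphere of a subspace of dimension at least $q-N$. Thus

$$Z=\sum_{t=1}^{N+1}\sum_{k\ge t}\sum_is_{ik}(y^{(t)})^2\qquad\text{satisfies}\qquad\mathbb EZ\le\frac{(N+1)nm}{q-N}.$$

For large $q$, we have $Z\le\epsilon_0$ with probability at least $0.98$. On that event, $\|U_k(x_i,y^{(t)}_{-i})\|^2\le2$ for all $k\ge t$ and $x_i\in\mathbf X_i$. The omitted terms and their potentials then vanish, so the truncated run is the true run.

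The mean error is therefore at least $m/(100N^2)$, and some fixed choice of frames attains this bound. Finally, (9) gives $h(0)-h(x^*)\le m\beta^2/2\le m/(4N)$. □

Taking $\gamma=1$ and rescaling extends Theorem 4.1(i) to randomized methods in the range $N\le m^{1/18}/15$.

## 5. Discussion

In the worst case, keeping all the nonlinearity of each block replaces the Lipschitz constant in the optimal first-order rates by $\delta\log m$. Stiffness within a block, and separable nondifferentiable terms, cost no additional rounds. The logarithm arises because the curvature within a block may change gradually as the number of moving blocks grows from one to $m$. Theorem 2.1 limits the change over each doubling, and Lemma 4.1 shows that these changes can accumulate.

We have counted rounds only, with subproblems solved exactly. Three questions remain open here:

- whether the randomized lower bound holds for all $N$, and for variational inequalities;
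- how large the blocks must be before the logarithm becomes necessary for all methods;
- which global upper bounds follow from (12), given that Theorem 4.2 forces a polynomial dependence on $m$.
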